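# Maximum Entropy Sampling from $O(ns)$ Entries: Deterministic Algorithms and Improved Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum entropy sampling problem (MESP), one looks for an $s\times s$ principal submatrix of an $n\times n$ covariance matrix with the largest log-determinant. Li and Xie come within $\beta(n,s)=\log\binom ns+s\log(s/n)$ of the optimum by rounding a convex relaxation built on a factorization of the whole matrix. We improve both the cost and the bound of their theorem. First, we give a deterministic algorithm with bound $\beta(n,s)+\epsilon s$ that reads only $O(ns/\epsilon)$ entries. Its running time is linear in $n$ and independent of the rank and conditioning of the matrix. For fixed $\epsilon$, the number of entries is optimal, because even randomized algorithms need $\Omega(ns)$ entries for any finite bound. Second, by rounding along an approximate maximum cut of a covariance graph, we lower the worst-case bound over $s$ from about $0.347n$ to $0.294n$.

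*Key words:* Maximum Entropy Sampling Problem; Sublinear Algorithm; Local Search Algorithm; Stable Polynomial; Maximum Cut.

## 1. Introduction

Let $C\succeq0$ be an $n\times n$ covariance matrix of rank $d$, and let $1\le s\le d$. Choosing the $s$ most informative of $n$ jointly Gaussian variables amounts to solving

$$\text{(MESP)}\qquad z^*:=\max\{\log\det C_{S,S}:\ S\subseteq[n],\ |S|=s\}.$$

An algorithm has *approximation bound* $b$ if its output always has value at least $z^*-b$. The main result of Li and Xie (2024, theorems 5 and 6) is the bound $\beta(n,s)+\alpha$, where

$$\beta(n,s):=\log\binom ns+s\log\frac sn\le s$$

and $\alpha$ is the accuracy to which their relaxation is solved. Their algorithm factorizes $C$, runs a Frank–Wolfe method whose iteration bound depends on the conditioning of $C$, and derandomizes in time $O(n^5s)$. The greedy algorithm reads just $O(ns)$ entries, but its known bound is of order $s\log s$. We show that the stronger guarantee can be had from as few entries as the greedy algorithm reads, up to a constant factor.

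We use two conventions: (i) an algorithm learns $C$ by reading entries one at a time; and (ii) we count real arithmetic operations, charging $O(m^3)$ for a symmetric eigendecomposition of order $m$.

### 1.1. Relevant Literature

Three lines of work bear on our results.

**Approximation Bounds:** Çivril and Magdon-Ismail (2009) proved the bound $2\log(s!)$ for the greedy algorithm. They later showed that a loss linear in $s$ is unavoidable unless P = NP (Çivril and Magdon-Ismail 2013). Nikolov (2015) obtained $\log(s^s/s!)$, which Li and Xie (2024) sharpened to $\beta(n,s)$. For $C\succ0$, Li et al. (2024) replaced $s$ by $\bar s:=\min\{s,n-s\}$, and Li (2025) subtracted a nonnegative, instance-dependent term. Recent work extends single-exponential guarantees to partition constraints (Bansal and Xu 2026, Sun and Vondrák 2026).

**Algorithms That Read Few Entries:** Massei (2020) studied greedy selection followed by swaps in the entry model. Randomized methods read few entries to build Nyström approximations (Musco and Musco 2017, Chen et al. 2022) or to sample $S$ in proportion to $\det C_{S,S}$ (Anari et al. 2022). When $d=s$, a Cholesky factorization needs only $O(ns)$ entries, and the relaxation is the classical minimum-volume ellipsoid problem (Kumar and Yildirim 2005). For general $d$, we know of no earlier algorithm that obtains a bound $O(s)$ from $O(ns)$ entries.

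**Sources of the Techniques:** Local search on multisets larger than the dimension was analyzed for the full determinant by Madan et al. (2019) and Bhaskara et al. (2023). We combine it with threshold scans in the style of Badanidiyuru and Vondrák (2014). Lemma 6 adapts the lower barrier of Batson et al. (2012); Brändén (2018) used related barriers for hyperbolic polynomials. Our recursion follows the median-of-medians pattern (Blum et al. 1973) and treats violated constraints as Clarkson (1995) does. The final rounding step is that of Li and Xie.

**Table 1. Approximation bounds and entries read by the algorithms as stated**

| | Algorithm | Approximation bound | Entries |
|---|---|---|---|
| Literature | Greedy | $2\log(s!)$ | $O(ns)$ |
| | Sampling (Nikolov 2015) | $\log(s^s/s!)$ | $\Omega(nd)$ |
| | Sampling (Li and Xie 2024) | $\beta(n,s)$ | $\Omega(nd)$ |
| | Local search (Li and Xie 2024) | $s\log\min\{s,\,n-s+2-n/s\}$ | $\Omega(nd)$ |
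| | Sampling, $C\succ0$ (Li et al. 2024) | $\beta(n,\bar s)$ | $\Theta(n^2)$ |
| This paper | Algorithm 3 | $\beta(n,s)+\epsilon s$ | $O(ns/\epsilon)$ |
| | Algorithms 3 and 4 | $\min\{\beta(n,s)+\epsilon s,\ 0.294n\}$ | $O(ns/\epsilon)$ |

### 1.2. Summary of Contributions

(i) We give a deterministic local search algorithm with bound $\beta(n,s)+\epsilon s$ that reads $O(ns/\epsilon)$ entries. For fixed $\epsilon$, it takes $O(ns^3)$ operations (Theorem 1).

(ii) We prove that $\Omega(ns)$ entries are necessary for any finite bound when $2\le s\le n/2$, even with randomization (Proposition 2).

(iii) We give a deterministic polynomial-time algorithm with bound $0.294n$ (Theorem 2). At $s=n/2$, the bound $\beta(n,s)$ is $0.3465\ldots n-O(\log n)$.

Result (iii) improves on $\beta(n,\bar s)$ for large $n$ only in a middle range, which includes $0.38\le s/n\le0.62$. For smaller $s$, our improvement is in cost alone.

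*Organization:* Section 2 collects properties of the generating polynomial of MESP. Section 3 analyzes the local search. Section 4 proves (i) and (ii), Section 5 proves (iii), and Section 6 concludes. Technical proofs appear in Appendix A.

*Notation:* We write $e_i$ for the $i$-th unit vector, $\mathbf 1_S$ for the indicator vector of $S$, and $|x|:=\sum_ix_i$ for $x\ge0$. The elementary symmetric polynomial of degree $r$ is $E_r$, with $E_0=1$ and $E_r=0$ for $r<0$. The vector $\mu_{-a}$ is $\mu$ with entry $a$ removed. The vector $e^u$ has entries $e^{u_i}$.

## 2. Generating Polynomial of MESP

All our algorithms work with the polynomial

$$g(x):=\sum_{|S|=s}\det(C_{S,S})\prod_{i\in S}x_i$$

and its *scores* $\ell_i(x):=\partial_ig(x)/g(x)$. If $C=V^\top V$ and $V$ has columns $v_i$, the Cauchy–Binet formula shows that $g(x)$ is the coefficient of $t^s$ in $\det(I+t\sum_ix_iv_iv_i^\top)$. The algorithms of Sections 3 and 4 never compute $V$.

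### 2.1. Properties of the Scores

A real polynomial is *stable* if it does not vanish when all variables have positive imaginary part. Fixing a variable at a real value leaves a stable polynomial stable or makes it identically zero (Wagner 2011). We rely on three known facts.

**Lemma 1.**

(i) *(Borcea et al. 2009, Anari et al. 2016.) The polynomial $g$ is stable.*

(ii) *(Brändén 2007.) The inequality $\partial_ig\,\partial_jg\ge g\,\partial_i\partial_jg$ holds on $\mathbb R^n$.*

(iii) *(Gårding 1959.) Let $\mathcal K$ be the connected component of $\{g\ne0\}$ that contains the positive orthant. Then $\mathcal K$ is an open convex cone on which $g^{1/s}$ is concave. For $w\in\mathcal K$ and $y\in\mathbb R^n$, there are real $\lambda_1,\dots,\lambda_s$ with*
$$g(y+tw)=g(w)\prod_{j\in[s]}(t+\lambda_j).$$
*They are all positive if and only if $y\in\mathcal K$.*

We call $x\ge0$ *admissible* if $g(x)>0$. The closure of $\mathcal K$ contains $\mathbb R^n_+$, so admissible vectors lie in $\mathcal K$.

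**Lemma 2.** *Let $x\in\mathcal K$.*

(i) *We have $\sum_ix_i\ell_i(x)=s$ and $g(x+te_i)=g(x)(1+t\ell_i(x))$.*

(ii) *Every $y$ in the closure of $\mathcal K$ satisfies $\ell(x)^\top y\ge s\,(g(y)/g(x))^{1/s}\ge0$. In particular, $\ell(x)\ge0$.*

(iii) *If $x$ is admissible, then $x_i\ell_i(x)\le1$, and $\ell(y)\le\ell(x)$ whenever $y\ge x$.*

*Proof.* Part (i) holds because $g$ is homogeneous and multi-affine. Part (ii) is the gradient inequality for the concave, 1-homogeneous function $g^{1/s}$, extended by continuity. In part (iii), the first claim holds because $g$ has nonnegative coefficients. The second holds because $\partial_j\ell_i\le0$ by Lemma 1(ii). ∎

A score can be computed from few entries when $x$ is sparse.

**Lemma 3.** *Let $x$ be admissible with support $T$ of size $m$. After $O(m^3)$ operations on $C_{T,T}$, we know $g(x)$, and each $\ell_i(x)$ can be computed from $C_{i,i}$ and $C_{T,i}$ in $O(m^2)$ operations.*

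*Proof.* See Appendix A.1. ∎

### 2.2. Upper Bound and Rounding

The next lemma restates the rounding step of Li and Xie.

**Lemma 4.** *Let $x$ be admissible with support $T$ of size $m$. From $C_{T,T}$ one can find, in $O(m^4)$ operations, a set $S$ of size $s$ with $\det C_{S,S}\ge g(x)/E_s(x)$.*

*Proof.* The ratio $g(x)/E_s(x)$ is the mean of $\det C_{S,S}$ when $S$ has probability proportional to $\prod_{i\in S}x_i$. Decide the elements of $T$ one at a time, never letting the conditional mean decrease.

Suppose that $F$ has been accepted and $U$ is undecided. The conditional mean is zero if $C_{F,F}$ is singular. Otherwise it equals
$$\det(C_{F,F})\,\frac{E_{s-|F|}(\mu)}{E_{s-|F|}(x_U)}.$$
Here $\mu$ lists the eigenvalues of $D(C_{U,U}-C_{U,F}C_{F,F}^{-1}C_{F,U})D$, with $D=\operatorname{Diag}(x_U)^{1/2}$. Each decision therefore costs $O(m^3)$. ∎

For an admissible $x$ and a set $N\subseteq[n]$, define the scale-invariant ratio
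$$\kappa_N(x):=\frac{|x|}{s}\max_{i\in N}\ell_i(x).$$

**Proposition 1.** *The set of Lemma 4 has value at least $z^*-\beta(n,s)-s\log\kappa_{[n]}(x)$.*

*Proof.* Let $S^*$ be optimal. Lemma 2(ii) with $y=\mathbf 1_{S^*}$ gives
$$z^*\le\log g(x)+s\log\max_i\ell_i(x)=\log g(x)+s\log\frac{s\,\kappa_{[n]}(x)}{|x|}.\tag{1}$$
Maclaurin's inequality gives $E_s(x)\le\binom ns(|x|/n)^s$. Combining both with Lemma 4 proves the claim. ∎

## 3. Local Search Algorithm on Multisets

By Proposition 1, it suffices to find a sparse $x$ with $\kappa_{[n]}(x)$ close to one. Algorithm 1 searches among integer vectors of total size about $k$, which we view as multisets.

**Algorithm 1: $\mathrm{LS}(N,x^0,k)$**

*Input:* a set $N$, an integer $k\ge4s$, and an admissible integer vector $x^0$ supported in $N$ with $k\le|x^0|\le17k$.

1. Let $x:=x^0$ and $\tau:=s/(k-2s)$.
2. *(Trim.)* While $|x|>k$, pick $i\in\operatorname{supp}(x)$ of least score and let $x:=x-e_i$.
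3. *(Scan.)* For each $i\in N$ in turn: while $\ell_i(x)>\tau$ and $|x|<k+s$, let $x:=x+e_i$.
4. If $|x|=k+s$, go to Step 2. Otherwise output $x$.

We call a scan *full* if it ends with $|x|=k+s$.

**Lemma 5.**

(i) *The output $x$ is admissible, is supported in $N$, and satisfies $k\le|x|<k+s$. Its scores on $N$ are at most $\tau$, so $\kappa_N(x)\le1+6s/k$.*

(ii) *A full scan and the following trim multiply $g(x)$ by at least $e^{s^3/k^2}$. The number $t$ of scans satisfies*
$$t\le1+\frac{k^2}{s^2}\log\frac{k\,\kappa_N(x^0)}{k-s}.$$

(iii) *The algorithm reads $O(|N|(k+ts))$ entries and takes $O(t|N|m^2+(k+ts)m^3)$ operations, where $m=\min\{|N|,k\}$.*

*Proof.* By Lemma 2(i), the least score on the support is at most $s/|x|$. A deletion therefore multiplies $g$ by at least $1-s/|x|>0$. An insertion multiplies $g$ by more than $1+\tau$. Hence $x$ stays admissible.

**Part (i).** In the last scan, every inner loop stops because $\ell_i(x)\le\tau$. Later insertions do not raise scores, by Lemma 2(iii). Thus $\kappa_N(x)\le(k+s)/(k-2s)\le1+6s/k$.

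**Part (ii).** A full scan and the next trim consist of $s$ insertions and $s$ deletions. They multiply $g$ by at least
$$\Big(\frac{k-s}{k-2s}\cdot\frac{k-s}{k}\Big)^s=\Big(1-\frac{s^2}{(k-s)^2}\Big)^{-s}\ge e^{s^3/k^2}.$$
Let $K=|x^0|$. After the first trim,
$$g(x)\ge g(x^0)\binom ks\Big/\binom Ks\ge g(x^0)\Big(\frac{k-s}{K}\Big)^s.$$
By Lemma 2(ii), every $x\ge0$ supported in $N$ with $|x|=k$ has $g(x)\le g(x^0)\,(k\,\kappa_N(x^0)/K)^s$. Comparing these estimates bounds the number $t-1$ of full scans.

**Part (iii).** Within $N$, we read the diagonal, the columns indexed by $\operatorname{supp}(x^0)$, and one more column per insertion. The vector $x$ changes $O(k+ts)$ times and always has support of size $O(m)$. Now apply Lemma 3. ∎

## 4. Entry-Optimal Algorithm and its Approximation Guarantees

Lemma 5 is efficient when the starting vector has $\kappa_N(x^0)=O(1)$. The difficulty is to find such a vector deterministically from $O(ns)$ entries. We do this by recursing on a quarter of the indices, chosen so that their scores control the average score of all indices.

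### 4.1. Representatives of a Group

**Lemma 6.** *Let $J\subseteq[n]$ satisfy $g(\mathbf 1_J)>0$. From $C_{J,J}$ one can find, in $O(s|J|^3)$ operations, a set $P\subseteq J$ with $|P|\le4s$ such that*
$$\frac1{|J|}\sum_{i\in J}\ell_i(x)\le8\max_{i\in P}\ell_i(x)\qquad\text{for every admissible }x\in\mathbb R^n_+.$$

*Proof.* See Appendix A.2. ∎

The set $P$ is chosen before $x$ is known, and $x$ need not be supported in $J$.

### 4.2. Recursive Initialization

Let $S_0$ be the output of the greedy algorithm, that is, of $s$ steps of pivoted Cholesky factorization. It costs $O(ns)$ entries and $O(ns^2)$ operations, and $\det C_{S_0,S_0}>0$. For $N\subseteq[n]\setminus S_0$, write $\bar N:=N\cup S_0$.

**Algorithm 2: $\mathrm{Cover}(N)$**

1. If $|N|<16s$, output $\mathrm{LS}(\bar N,\,4\cdot\mathbf 1_{\bar N},\,4s)$ and stop.
2. Split $N$ into groups $B$ with $16s\le|B|<32s$. Apply Lemma 6 to each $B\cup S_0$ to obtain $P_B$.
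3. Let $N_1:=\bigcup_BP_B\setminus S_0$ and $x^1:=\mathrm{Cover}(N_1)$.
4. Let $N_2:=\{i\in N:\ell_i(x^1)>20\}$ and $x^2:=\mathrm{Cover}(N_2)$.
5. Output $\mathrm{LS}(\bar N,\,x^1+x^2,\,4s)$.

**Lemma 7.** *Algorithm 2 outputs an admissible integer vector $x$ supported in $\bar N$, with $4s\le|x|<5s$ and $\ell_i(x)\le1/2$ for all $i\in\bar N$. It reads $O(|\bar N|s)$ entries and takes $O(|\bar N|s^3)$ operations.*

*Proof.* We use induction on $|N|$. The properties of the output follow from Lemma 5(i) with $k=4s$, once the recursive calls are shown to be smaller.

**Step 1. Sizes of the recursive calls.** There are at most $|N|/(16s)$ groups, so $|N_1|\le|N|/4$. By induction, the scores of $x^1$ are at most $1/2$ on $\bar N_1$, which contains every $P_B$. Lemma 6 gives
$$\sum_{i\in B}\ell_i(x^1)\le4(|B|+s)\le5|B|.$$
The scores are nonnegative, so Markov's inequality yields $|N_2|\le|N|/4$.

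**Step 2. Number of scans.** In line 1, the starting vector has size less than $68s$. Its scores on $\bar N$ are at most $1/4$ by Lemma 2(iii), so $\kappa_{\bar N}\le17$.

In line 5, the same lemma gives
$$\ell_i(x^1+x^2)\le\min\{\ell_i(x^1),\ell_i(x^2)\}\le20\qquad\text{for all }i\in\bar N.$$
Since $|x^1+x^2|<10s$, we have $\kappa_{\bar N}\le200$. In both cases, Lemma 5(ii) bounds the number of scans by a constant.

**Step 3. Total cost.** Apart from its recursive calls, a call with $|N|\ge16s$ reads $O(|N|s)$ entries and takes $O(|N|s^3)$ operations, by Lemmas 3, 5 and 6. A call with $|N|<16s$ reads $O(s^2)$ entries and takes $O(s^4)$ operations, which we charge to its parent if it has one. By Step 1, the sets at depth $j$ have total size at most $|N|/2^j$. Summing over $j$ completes the proof. ∎

### 4.3. Analysis and Tightness

**Algorithm 3**

1. Compute $S_0$. Let $x:=\mathrm{Cover}([n]\setminus S_0)$ and $k:=4s$.
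2. While $k<6s/\epsilon$, let $k:=2k$ and then $x:=\mathrm{LS}([n],\,2x,\,k)$.
3. Output the set that Lemma 4 obtains from $x$.

**Theorem 1.** *For every $\epsilon\in(0,1]$, the deterministic Algorithm 3 outputs a set $S$ of size $s$ with*
$$\log\det C_{S,S}\ge z^*-\beta(n,s)-\epsilon s.$$
*It reads $O(ns/\epsilon)$ entries and takes $O\big(ns^3+(nm^2+sm^3)/\epsilon\big)$ operations, where $m=\min\{n,s/\epsilon\}$.*

*Proof.* By Lemmas 5(i) and 7, we have $\kappa_{[n]}(x)\le1+6s/k$ after line 1 and after each pass of line 2. At the end, $\kappa_{[n]}(x)\le1+\epsilon$, so Proposition 1 gives the approximation bound.

A call with parameter $k$ in line 2 starts from a vector with $\kappa_{[n]}\le1+12s/k$. Also $k/(k-s)\le1+2s/k$. By Lemma 5(ii), the call makes at most $1+14k/s$ scans. It therefore reads $O(nk)$ entries and takes $O(nm^2k/s+km^3)$ operations.

The values of $k$ double and stay below $12s/\epsilon$, so their sum is $O(s/\epsilon)$. Lemma 7 accounts for line 1. Line 3 takes $O(m^4)=O(sm^3/\epsilon)$ operations. ∎

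Several remarks on Theorem 1 are in order.

(i) For fixed $\epsilon$, the algorithm takes $O(ns^3)$ operations. It also certifies its own gap through (1).

(ii) For $\alpha\le1$, the choice $\epsilon=\alpha/s$ gives exactly the bound $\beta(n,s)+\alpha$ of Li and Xie. It then reads $O(ns^2/\alpha)$ entries and takes $O(n^3s^2/\alpha)$ operations, with no dependence on conditioning.

(iii) Every comparison involves rational functions of entries of $C$ and integer vectors. For rational $C$, these can be evaluated exactly from characteristic polynomials, in time polynomial in the input length and $1/\epsilon$.

(iv) One may trade entries for time by replacing Cover with $\mathrm{LS}([n],4\cdot\mathbf 1_{S_0},4s)$. The greedy bound gives $g(4\cdot\mathbf 1_{S_0})\ge4^se^{z^*}/(s!)^2$, while $g(x)\le e^{z^*}(4s)^s/s!$ whenever $|x|=4s$. By Lemma 5(ii), there are at most $1+32\log s$ scans. For fixed $\epsilon$ and $s\ge2$, this variant reads $O(ns\log s)$ entries and takes $O((ns^2+s^4)\log s)$ operations.

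The order $ns$ in Theorem 1 cannot be reduced.

**Proposition 2.** *Let $2\le s\le n/2$. Consider any randomized algorithm, with unlimited computation, that reads fewer than $n(s-1)/12$ entries. On some matrix $C\succeq0$ of rank $s$, it outputs a singular submatrix with probability greater than $1/3$.*

*Proof.* See Appendix A.3. ∎

## 5. Maximum Cut Algorithm and its Approximation Guarantees

We now improve the bound itself. For $u\in\mathbb R^n$, let $R$ be a random set of size $s$ with
$$\mathbb P[R=S]=\det(C_{S,S})\exp\Big(\sum_{i\in S}u_i-Z(u)\Big),\qquad Z(u):=\log g(e^u).$$
The function $Z$ is convex, and $\partial_iZ(u)=\mathbb P[i\in R]=:p_i(u)$.

The *covariance graph* has edge weights $w_{ij}:=p_ip_j-\mathbb P[i,j\in R]$ for $i\ne j$. These are nonnegative by Lemma 1(ii), and each can be computed from a constant number of values of $g$. Since $|R|$ is constant, every $T\subseteq[n]$ satisfies
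$$\operatorname{Var}|R\cap T|=\sum_{i\in T,\,j\notin T}w_{ij}=:\operatorname{cut}(T).\tag{2}$$

We bound $z^*$ from above in terms of $\operatorname{cut}(S^*)$. We then show that tilting $u$ along a nearly maximum cut recovers this term.

### 5.1. An Upper Bound in Terms of Cuts

Let $c:=4-4\log2=1.22741\ldots$ and $f(p):=\log p-cp(1-p)$. Define $A$ on $[0,1]$ as the minimum of the tangents to $f$ at $1/6$, $1/4$, $1/3$ and $1/2$. With coefficients rounded,
$$A(p)=\min\{5.18173p-2.82585,\ \ 3.38629p-2.46301,\ \ 2.59086p-2.23499,\ \ 2p-2\}.$$

**Lemma 8.** *For every $u$ and every set $S$ of size $s$ with $\det C_{S,S}>0$,*
$$\log\mathbb P[R=S]\le c\operatorname{cut}(S)+\frac12\sum_{i\in S}A(p_i)+\frac12\sum_{i\notin S}A(1-p_i).$$

*Proof.* See Appendix A.4. ∎

Next we choose $u$ so that the terms linear in $\mathbf 1_S$ nearly cancel. Define
$$\psi(p):=\tfrac12\big(A(p)-A(1-p)\big),\qquad u^+_i:=\psi(p_i(u)).$$
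The iteration $u\mapsto u^+$ is an instance of the concave–convex procedure (Yuille and Rangarajan 2003).

**Lemma 9.** *Starting from $u=0$, at most $12/\delta^2$ updates $u:=u^+$ lead to a vector with $\|u^+-u\|_1\le\delta n$.*

*Proof.* See Appendix A.5. ∎

### 5.2. Rounding Along a Cut

Let $\delta:=0.0003$ and $\gamma:=1.419$, and choose $\theta>0$ with $\cosh\theta=\gamma$.

**Algorithm 4**

1. Compute $u$ as in Lemma 9, and form its covariance graph.
2. Find a set $T$ whose cut has at least $0.878$ times the maximum weight. This takes deterministic polynomial time (Goemans and Williamson 1995, Mahajan and Ramesh 1999).
3. Let $\sigma:=2\cdot\mathbf 1_T-\mathbf 1_{[n]}$. Apply Lemma 4 to $e^{u+\theta\sigma}$ and to $e^{u-\theta\sigma}$, and output the better set.

**Theorem 2.** *For every $s\le d$, the deterministic Algorithm 4 takes polynomially many operations and has approximation bound $0.294n$.*

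*Proof.* The operation count follows from Lemmas 3, 4 and 9. We establish the bound in three steps.

**Step 1. Upper bound.** Let $S^*$ be optimal. We have $z^*=Z(u)-\sum_{i\in S^*}u_i+\log\mathbb P[R=S^*]$. Lemma 8 therefore gives
$$z^*\le Z(u)+c\operatorname{cut}(S^*)+\sum_{i\in S^*}(u_i^+-u_i)+\frac12\sum_{i\in[n]}A(1-p_i).\tag{3}$$

**Step 2. Value of the output.** By stability, the polynomial $\mathbb E\,t^{|R\cap T|}$ has only real roots. Its coefficients are nonnegative, so it equals $\prod_j(1-\lambda_j+\lambda_jt)$ with $\lambda_j\in[0,1]$. By (2), $\operatorname{cut}(T)=\sum_j\lambda_j(1-\lambda_j)$. Since $\sum_{i\in R}\sigma_i=2|R\cap T|-s$,
$$\begin{aligned}\frac{Z(u+\theta\sigma)+Z(u-\theta\sigma)}2-Z(u)&=\frac12\sum_j\log\big(1+4\lambda_j(1-\lambda_j)\sinh^2\theta\big)\\&\ge4\log(\gamma)\operatorname{cut}(T)\\&\ge c\operatorname{cut}(S^*).\end{aligned}$$
The first inequality uses $\log(1+ra)\ge r\log(1+a)$ for $r\in[0,1]$. The second uses $4\cdot0.878\log\gamma>1.229>c$.

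For $x\ge0$ we have $E_s(x)\le\prod_i(1+x_i)$. Averaging the two guarantees of Lemma 4 shows that the output value $\hat z$ satisfies
$$\hat z\ge Z(u)+c\operatorname{cut}(S^*)-\sum_i\chi(u_i),\qquad\chi(v):=\tfrac12\log(1+2\gamma e^v+e^{2v}).\tag{4}$$

**Step 3. Comparison.** Since $0\le\chi'\le1$, both $\chi(v)$ and $\chi(v)-v$ are 1-Lipschitz. Subtracting (4) from (3) gives
$$z^*-\hat z\le\|u^+-u\|_1+\sum_i\Big(\chi(u_i^+)+\tfrac12A(1-p_i)\Big)\le\delta n+\frac12\sum_i\log F(p_i),$$
where
$$F(p):=e^{A(p)}+e^{A(1-p)}+2\gamma\,e^{(A(p)+A(1-p))/2}.$$

The function $F$ is symmetric about $1/2$. On $[0,1/2]$ we have $A(1-p)=-2p$, so $F$ is convex on each linear piece of $A$. It is thus enough to evaluate $F$ at the endpoints of these pieces:

| $p$ | $0$ | $0.20209$ | $0.28666$ | $0.39771$ | $0.5$ |
|---|---|---|---|---|---|
| $e^{A(p)}$ | 0.05926 | 0.16886 | 0.22485 | 0.29982 | 0.36788 |
| $e^{-2p}$ | 1 | 0.66752 | 0.56365 | 0.45139 | 0.36788 |
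| $F(p)$ | 1.7501 | 1.7892 | 1.7989 | 1.7953 | 1.7798 |

Hence $F\le1.799$, and $z^*-\hat z\le(\delta+\frac12\log1.799)\,n<0.294n$. ∎

The two theorems combine without increasing the order of the number of entries.

**Corollary 1.** *For every $\epsilon\in(0,1]$, there is a deterministic algorithm with approximation bound*
$$\min\{\beta(n,s)+\epsilon s,\ 0.294n\}$$
*that reads $O(ns/\epsilon)$ entries and takes a number of operations polynomial in $n$ and $1/\epsilon$.*

*Proof.* If $s<n/7$, then $\beta(n,s)+\epsilon s\le2s<0.294n$, and Algorithm 3 suffices. Otherwise $n^2\le7ns$, so we can run both algorithms and keep the better output. ∎

## 6. Conclusion

The guarantee of Li and Xie can be attained deterministically, up to $\epsilon s$, from $O(ns/\epsilon)$ entries of the covariance matrix, and the order $ns$ is optimal. A maximum cut computation further lowers the worst-case bound to $0.294n$. We have not optimized the constants or tested the algorithms numerically. We leave open whether the factor $1/\epsilon$ is necessary and how far the constant $0.294$ can be reduced.

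## References

Alishahi K, Barzegar M (2020) Paving property for real stable polynomials and strongly Rayleigh processes. arXiv preprint.

Anari N, Liu YP, Vuong TD (2022) Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*. arXiv:2204.02570.

Anari N, Oveis Gharan S, Rezaei A (2016) Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*.

Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. *SODA*.

Bansal N, Xu Y (2026) Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Bhaskara A, Mahabadi S, Vakilian A (2023) Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

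Blum M, Floyd RW, Pratt V, Rivest RL, Tarjan RE (1973) Time bounds for selection. *J. Comput. System Sci.* 7.

Borcea J, Brändén P, Liggett TM (2009) Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22.

Brändén P (2007) Polynomials with the half-plane property and matroid theory. *Adv. Math.* 216.

Brändén P (2018) Hyperbolic polynomials and the Kadison–Singer problem. arXiv preprint.

Chen Y, Epperly EN, Tropp JA, Webber RJ (2022) Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

Çivril A, Magdon-Ismail M (2009) On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.* 410.

Çivril A, Magdon-Ismail M (2013) Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica* 65.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.

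Gårding L (1959) An inequality for hyperbolic polynomials. *J. Math. Mech.* 8.

Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42.

Kumar P, Yildirim EA (2005) Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.* 126.

Li Y (2025) The augmented factorization bound for maximum-entropy sampling. *IPCO*. arXiv:2410.10078.

Li Y, Fampa M, Lee J, Qiu F, Xie W, Yao R (2024) D-optimal data fusion: Exact and approximation algorithms. *INFORMS J. Comput.* 36. arXiv:2208.03589.

Li Y, Xie W (2024) Best principal submatrix selection for the maximum entropy sampling problem: Scalable algorithms and performance guarantees. *Oper. Res.* 72. arXiv:2001.08537.

Madan V, Singh M, Tantipongpipat U, Xie W (2019) Combinatorial algorithms for optimal design. *COLT*.

Mahajan S, Ramesh H (1999) Derandomizing approximation algorithms based on semidefinite programming. *SIAM J. Comput.* 28.

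Massei S (2020) Some algorithms for maximum volume and cross approximation of symmetric semidefinite matrices. arXiv:2007.04858.

Musco C, Musco C (2017) Recursive sampling for the Nyström method. *NeurIPS*.

Nikolov A (2015) Randomized rounding for the largest simplex problem. *STOC*.

Sun Y, Vondrák J (2026) Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.

Wagner DG (2011) Multivariate stable polynomials: Theory and applications. *Bull. Amer. Math. Soc.* 48.

Yuille AL, Rangarajan A (2003) The concave–convex procedure. *Neural Comput.* 15.

## Appendix A. Proofs

### A.1. Proof of Lemma 3

Let $D=\operatorname{Diag}(x_T)^{1/2}$ and $b_i=DC_{T,i}$. Compute the eigendecomposition $DC_{T,T}D=\sum_a\mu_aq_aq_a^\top$. Then $g(x)=E_s(\mu)$. The matrix determinant lemma and the Woodbury identity give
$$\partial_i\det\Big(I+t\sum_jx_jv_jv_j^\top\Big)=t\prod_a(1+t\mu_a)\cdot\Big(C_{i,i}-\sum_a\frac{t\,(q_a^\top b_i)^2}{1+t\mu_a}\Big).$$
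The coefficient of $t^s$ is
$$\partial_ig(x)=E_{s-1}(\mu)\,C_{i,i}-\sum_aE_{s-2}(\mu_{-a})\,(q_a^\top b_i)^2.$$
The symmetric polynomials cost $O(m^3)$ in total, and each index $i$ then costs $O(m^2)$. ∎

### A.2. Proof of Lemma 6

Let $m=|J|$, and let $\partial_J$ denote the derivative in the direction $\mathbf 1_J\in\mathcal K$. For $y\in\mathcal K$, let $\lambda_1,\dots,\lambda_s>0$ be given by Lemma 1(iii) with $w=\mathbf 1_J$. Define the barrier
$$\phi(y):=\partial_J\log g(y)=\sum_{i\in J}\ell_i(y)=\sum_{j\in[s]}\frac1{\lambda_j}.$$

**Step 1. One barrier move.** We claim that if $y\in\mathcal K$ and $\phi(y)\le1/3$, then for some $i\in J$ the vector $y-\mathbf 1_J+2m\,e_i$ has the same two properties.

Every $\lambda_j$ is at least 3. The vector $y':=y-\mathbf 1_J$ corresponds to the numbers $\lambda_j-1\ge\frac23\lambda_j$. Hence $y'\in\mathcal K$ and $\phi(y')\le1/2$. Put $q_i:=-\partial_i\phi(y')=-\partial_J\ell_i(y')$. Then
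$$Q:=\sum_{i\in J}q_i=\sum_j\frac1{(\lambda_j-1)^2}\ge\sum_j\frac1{\lambda_j(\lambda_j-1)}=\phi(y')-\phi(y).$$

Each $y'+2m\,e_i$ lies in $\mathcal K$, because $e_i$ lies in the closure of this open convex cone. Applying $\partial_J\log$ to the identity $g(y'+2m\,e_i)=g(y')(1+2m\,\ell_i(y'))$ gives
$$\phi(y'+2m\,e_i)=\phi(y')-\frac{q_i}{1/(2m)+\ell_i(y')}.$$
The denominators are positive, and their sum over $i\in J$ is $1/2+\phi(y')\le1$. The numerators sum to $Q>0$. So some fraction is at least $Q$, and the claim follows.

**Step 2. Construction of $P$.** Start from $y=3s\mathbf 1_J$, for which $\phi(y)=1/3$, and make $4s$ moves. Let $r_i$ count how often $i$ is chosen, and let $P=\operatorname{supp}(r)$. The final vector $2m\,r-s\mathbf 1_J$ lies in $\mathcal K$. For admissible $x$, Lemma 2(ii) yields
$$s\sum_{i\in J}\ell_i(x)\le2m\sum_ir_i\ell_i(x)\le8ms\max_{i\in P}\ell_i(x).$$

**Step 3. Cost of a move.** Factorize $C_{J,J}=U^\top U$ with $U$ square. After multiplying $U$ on the left by an orthogonal matrix, we may assume $U\operatorname{Diag}(y'_J)U^\top=\operatorname{Diag}(\mu)$. Let $M=UU^\top$. Expanding principal minors gives $g(y')=E_s(\mu)$ and
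$$\partial_ig(y')=\sum_aE_{s-1}(\mu_{-a})\,U_{ai}^2,$$
$$\partial_J\partial_ig(y')=\sum_{a\ne b}E_{s-2}(\mu_{-a,-b})\big(U_{ai}^2M_{bb}-U_{ai}U_{bi}M_{ab}\big).$$
Each symmetric polynomial here is obtained in $O(m)$ operations, by dividing $\prod_a(t+\mu_a)$ by one or two linear factors. These values determine all $\ell_i(y')$ and $q_i$, so a move costs $O(m^3)$. ∎

### A.3. Proof of Proposition 2

Let $q<n(s-1)/12$ be the entry budget, and reveal the diagonal for free. Draw independent standard Gaussian vectors $a_1,\dots,a_n\in\mathbb R^{s-1}$, and let $C^0$ be their Gram matrix. For $\eta>0$, put $C^j:=C^0+\eta e_je_j^\top$. Almost surely, $C^j$ has rank $s$, and all its nonsingular $s\times s$ principal submatrices contain the index $j$.

We also run the algorithm on $C^0$, with an arbitrary output if it exceeds its budget or returns no set of size $s$. Let $\mathcal F_j$ be the event that it reads at most $s-2$ off-diagonal entries involving $j$ and omits $j$ from its output. In every run, at least $n-s-2q/(s-1)>n/3$ of these events occur. Hence some $j$ satisfies $\mathbb P_{C^0}[\mathcal F_j]>1/3$.

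Fix this $j$, and condition on the algorithm's coins and on all $a_i$ with $i\ne j$. Orthonormalize the first $s-2$ vectors $a_i$ whose inner products with $a_j$ are read, in the order of reading. Complete the list arbitrarily if fewer are read. Let $\zeta\in\mathbb R^{s-2}$ hold the coordinates of $a_j$ in these directions. Then $\mathcal F_j$ is determined by $(C_{j,j},\zeta)$, through the same function on both inputs.

Given $\|a_j\|$ and the earlier coordinates, the remaining component of $a_j$ is uniform on a sphere. So, despite the adaptive choice of directions, $(\|a_j\|^2,\zeta)$ has the same law as for fixed coordinate axes. This law has a density, because $\zeta$ is Gaussian and $\|a_j\|^2-\|\zeta\|^2$ is an independent $\chi^2_1$ variable.

Passing from $C^0$ to $C^j$ translates this density by $\eta$ in its first coordinate. Translation is continuous in $L^1$, so $\mathbb P_{C^j}[\mathcal F_j]>1/3$ for small $\eta$. On $\mathcal F_j$ the output is singular. Fixing a suitable realization of the vectors completes the proof. ∎

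### A.4. Proof of Lemma 8

**Step 1. The concave function $A$ dominates $f$ on $(0,1]$.** The function $f$ is concave up to $p_0=(2c)^{-1/2}>1/2$ and convex afterwards, and $f(1)=0$. A tangent taken in $(0,p_0]$ therefore dominates $f$ on $(0,1]$ provided that it is nonnegative at $1$. The tangent at $1/2$ is $2p-2$, which qualifies. The other three tangents are steeper and lie above it at $1/2$, so they qualify too.

**Step 2. Factorization.** Let $h(z):=\mathbb E\prod_{i\in R}z_i$, which is stable by Lemma 1(i). Put $z(t):=t\mathbf 1_S+\mathbf 1_{[n]\setminus S}$. The polynomial $h(z(t))=\mathbb E\,t^{|R\cap S|}$ has degree $s$, nonnegative coefficients and real roots. Hence
$$h(z(t))=\prod_{j\in[s]}(1-\lambda_j+\lambda_jt),\qquad\lambda_j\in(0,1].$$
It follows that $\mathbb P[R=S]=\prod_j\lambda_j$ and $\operatorname{cut}(S)=\sum_j\lambda_j(1-\lambda_j)$. By Step 1,
$$\log\mathbb P[R=S]-c\operatorname{cut}(S)=\sum_jf(\lambda_j)\le\sum_jA(\lambda_j).\tag{5}$$

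**Step 3. Majorization.** We show that $\lambda$ majorizes $(p_i)_{i\in S}$. This is an analogue of Schur's theorem on diagonals and eigenvalues; see Alishahi and Barzegar (2020) for this spectral view of stable distributions.

For $i\in S$, let $\rho_i(t):=\partial_ih(z(t))/h(z(t))$. Its numerator has degree $s-1$, and both numerator and denominator have leading coefficient $\mathbb P[R=S]$. Thus $t\rho_i(t)\to1$ as $t\to\infty$.

Let $\operatorname{Im}t>0$, and fix all variables except $z_i$ at their values in $z(t)$. Then $h$ is affine in $z_i$ and has no root in the open upper half-plane. So either $\rho_i(t)=0$, or $\rho_i(t)=1/(t-\xi)$ with $\operatorname{Im}\xi\le0$. In both cases $\operatorname{Im}\rho_i(t)\le0$. The poles of $\rho_i$, which are real, must therefore be simple with positive residues. Sharing each residue equally among equal values of $\lambda_j$, we can write
$$\rho_i(t)=\sum_jM_{ij}\,\frac{\lambda_j}{1-\lambda_j+\lambda_jt},\qquad M_{ij}\ge0.$$

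Letting $t\to\infty$ shows that the rows of $M$ sum to one. The identity $\sum_{i\in S}\rho_i(t)=\frac{d}{dt}\log h(z(t))$ shows that its columns sum to one. Setting $t=1$ gives $p_i=\sum_jM_{ij}\lambda_j$. Jensen's inequality and (5) now yield
$$\log\mathbb P[R=S]\le c\operatorname{cut}(S)+\sum_{i\in S}A(p_i).\tag{6}$$

**Step 4. Complementation.** The set $[n]\setminus R$ has generating polynomial $h(1/z_1,\dots,1/z_n)\prod_iz_i$, which is also stable. Its marginals are $1-p_i$, and its covariance graph is the same as that of $R$. Steps 2 and 3, applied to $[n]\setminus S$, give
$$\log\mathbb P[R=S]\le c\operatorname{cut}(S)+\sum_{i\notin S}A(1-p_i).$$
Averaging this inequality with (6) proves the lemma. ∎

### A.5. Proof of Lemma 9

The function $\psi$ is piecewise linear with slopes in $[2,4]$. It maps $[0,1]$ onto an interval $I\subset[-3/2,3/2]$ that contains zero. All iterates lie in $I^n$. Define
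$$\Theta(v):=\int_0^v\psi^{-1}(r)\,dr,\qquad H(u):=Z(u)-\sum_i\Theta(u_i).$$
The function $\Theta$ is $\frac14$-strongly convex on $I$, and $\Theta'(u_i^+)=p_i(u)$. By the convexity of $Z$,
$$H(u^+)-H(u)\ge\sum_i\Big(p_i(u)(u_i^+-u_i)-\Theta(u_i^+)+\Theta(u_i)\Big)\ge\tfrac18\|u^+-u\|_2^2.$$

If $\|u^+-u\|_1>\delta n$, the right-hand side exceeds $\delta^2n/8$. On the other hand, $|\partial_iH|\le1$, so $H(u)-H(0)\le3n/2$ throughout $I^n$. There can therefore be at most $12/\delta^2$ such updates. ∎
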